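\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{conjecture}{Conjecture}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\CL}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Four Probes per Nat: Lossless Inference from Untrusted Experts\\
\large An Optimal Correction Scheme for Neural Caches,\\
with an Application to Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce a way to use a cheap prediction of a network's activations without
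trusting it. The LAWS architecture of Magarshak~\cite{laws} certifies such
predictions with a Lipschitz constant that can be exponential in depth, and
proposes that the entropy of the workload should govern the cost of inference.
We prove an entropy law that involves no Lipschitz constant.

Let $\mu\in\R^n$ be accessible only through \emph{probes}, which are inner
products with random Gaussian vectors. Let an \emph{expert} be an arbitrary
denoiser, and let $\CL(\mu)$ be its diffusion training loss on $\mu$, in nats,
down to noise level $\sigma$. Our central result is an algorithm that, for every
$\mu$ and every expert, samples $\Nor(\mu,\sigma^2I)$ to any prescribed total
variation error. It uses $(4+\varepsilon)\,\CL(\mu)$ probes in expectation, plus
a polylogarithmic term. The constant $4$ is optimal, even among algorithms that
choose their probes adaptively. For the best expert, the mean of $\CL$ is the
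mutual information between $\mu$ and the sample.

We derive two consequences. (1)~A width-$n$ network with Gaussian noise after
each linear map can be simulated, at any depth, with $n^{1+\varepsilon}$
amortized operations per nat of expert loss in place of its dense products.
(2)~Any bounded signal distribution can be recovered to error $O(\eta)$ from
$O(R(\eta))$ Gaussian measurements, plus a polylogarithmic term, where $R$ is its
rate--distortion function. Recovery takes logarithmically many calls to a
diffusion model that need only be accurate in mean square. To our knowledge,
guarantees of this generality previously required posterior sampling or search
over a codebook.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{The Problem: Prediction Without Trust}

A dense layer spends $n^2$ operations computing $\mu=Wh$, however predictable the
result may be. LAWS~\cite{laws} proposes to learn cheap experts from the workload
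and answer with them instead. It has two aims: the weights should certify each
answer, and the cost should be controlled by the entropy of the workload.

Its certificate requires an error tolerance proportional to $\Lambda(W)$, a
product of one Lipschitz bound per layer. The size of this product is identified
in~\cite{laws} as the main limitation. The difficulty is a general one. Once a
small error has been accepted at one layer, something must be proved about what
the later layers do with it.

\subsection{The Proposal: Correct the Prediction}

We remove the error in distribution, so that nothing is passed on. Suppose the
layer is specified to output $Wh+\sigma Z$, with $Z$ standard Gaussian. A
procedure whose output has this law can replace the layer, whatever comes after
it. Total variation errors add across layers and are never amplified. We call a
procedure \emph{lossless} if its total variation error can be made at most
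$\delta$ at a cost polylogarithmic in $1/\delta$.

The weights enter through precomputed pairs $(a,W^{\top}a)$ with $a$ Gaussian.
Each pair yields the probe $\ip{a}{\mu}=\ip{W^{\top}a}{h}$ in $O(n)$ operations.
Fewer than $n$ probes do not determine a general vector $\mu$. We show that they
can nevertheless produce a sample of $\Nor(\mu,\sigma^2I)$, and that the number
needed is set by the error of the prediction. A poor expert makes the procedure
slower and leaves its accuracy guarantee unchanged.

\subsection{The Coding Parallel}

A sender who knows a distribution $P$ can make a receiver sample from it by
sending about $\KL(P\|Q)$ nats, where $Q$ is the receiver's
prediction~\cite{harsha,li}. In our setting no one knows $P$, since computing it
is the work we want to avoid. We show that for Gaussian targets the same
divergence measures the number of random inner products required, at a rate of
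four per nat.

\subsection{Overview of Contributions}

\begin{enumerate}[leftmargin=2em]
\item \textbf{Gaussian Shift from Probes} (Theorem~\ref{thm:shift}): about
$2\|\rho\|^2$ probes of an unknown vector $\rho$ yield a sample of
$\Nor(\rho,I)$, with exponentially small error, in any dimension.
\item \textbf{Matching Lower Bound} (Theorem~\ref{thm:lower}): no adaptive
strategy improves the constant.
\item \textbf{Four Probes per Nat} (Theorem~\ref{thm:main}): for an arbitrary
expert, the expected cost is essentially at most four times its training loss.
\item \textbf{Lossless Deep Inference} (Theorem~\ref{thm:deep}): the guarantee
composes across layers with no regularity assumption on the network.
\item \textbf{Online Acquisition} (Theorem~\ref{thm:online}): experts can be
learned from the system's own outputs, with regret independent of the number of
queries.
\item \textbf{Recovery from Any Diffusion Model} (Theorem~\ref{thm:cs}):
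compressed sensing at the rate--distortion bound reduces efficiently to
denoising.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:background} lists the facts we use.
Section~\ref{sec:probes} treats a single correction step.
Section~\ref{sec:arch} defines the architecture, and Section~\ref{sec:core}
analyzes it. Sections~\ref{sec:deep} and~\ref{sec:cs} give the applications.
The remaining sections cover prior work, open problems and limitations.

\section{Background}
\label{sec:background}

\subsection{Notation and Cost Model}

Norms are Euclidean and logarithms are natural. The letter $Z$ denotes a standard
Gaussian vector, and $\Phi$ the standard normal distribution function. For a
distribution $Q$ on $\R^n$, put $Q_\sigma=Q*\Nor(0,\sigma^2I)$. For $\mu\sim P$,
put
\[
I_\sigma(P)=I(\mu;\mu+\sigma Z),\qquad
R_P(\eta)=\inf\{I(\mu;\mu'):\E\|\mu-\mu'\|^2\le\eta^2\}.
\]
We count real arithmetic operations and uniform or Gaussian draws. Calls to
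experts are counted separately.

\subsection{Bessel Functions}

Let $\nu\ge1$ be an integer and let $u$ be uniform on the unit sphere of
$\R^{2\nu+2}$. Poisson's integral gives
\begin{equation}
\label{eq:psi}
\psi(r):=\E\cos(ru_1)=\nu!\,(2/r)^\nu J_\nu(r),\qquad \psi(0)=1.
\end{equation}
We use two further facts: $|J_\nu|\le1$ on $\R$, and $J_\nu>0$ on $(0,\nu]$.
See~\cite[10.9.4, 10.14.1, 10.21.3]{dlmf}.

\subsection{Batched Matrix Products}

Lotti and Romani~\cite{lotti} proved the following. For every $\varepsilon>0$
there is a $k$ such that an $n\times n$ matrix can be multiplied by an
$n\times n^k$ matrix in $O(n^{k+1+\varepsilon})$ arithmetic operations. We use
this only to convert probe counts into running times.

\section{The Probe Framework}
\label{sec:probes}

\begin{definition}[Probe]
A \emph{probe} of $\rho\in\R^n$ with noise $\gamma\ge0$ is a pair
$(a,\ip{a}{\rho}+\gamma g)$, where $a\sim\Nor(0,I_n)$ and $g\sim\Nor(0,1)$ are
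independent. Our samplers read independent probes one at a time and do not need
to know $\gamma$.
\end{definition}

\subsection{A Harmonic Kernel}

Take $m=2\nu+3$ probes. Stack their directions as the rows of a matrix $A$, and
write
\[
s=A\rho+\gamma g\in\R^m,\qquad v=\|\rho\|^2+\gamma^2 .
\]
Then $s\sim\Nor(0,vI_m)$. For a fixed unit vector $c\in\R^m$, the vector
$A^{\top}c$ is standard Gaussian. We will let $c$ depend on $s$ so as to shift
this law by $\rho$. Let $dc$ be the uniform probability measure on the unit
sphere of $\R^m$, and define
\[
r(c,s)=\sqrt{\|s\|^2-\ip{c}{s}^2},\qquad
k(c,s)=e^{\ip{c}{s}}\,\psi\bigl(r(c,s)\bigr).
\]

\begin{lemma}[Harmonic Kernel]
\label{lem:kernel}
The following hold.
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item For every $s$, $\int k(c,s)\,dc=1$.
\item For every unit $c$ and bounded measurable $f$,
$\E[k(c,s)f(A^{\top}c)]=\E f(\rho+Z)$.
\item Let $w(s)=\int_{r(c,s)>\nu}|k(c,s)|\,dc$. If $0<\beta\le1$ and
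$\nu\ge e^\beta v$, then
\[
\E\,w(s)\le 6\beta^{-2}e^{-\beta^3\nu/6}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u$ be a uniform unit vector orthogonal to $c$. By~\eqref{eq:psi},
\begin{equation}
\label{eq:avg}
k(c,s)=\E_u\bigl[e^{\ip{c}{s}}\cos\ip{u}{s}\bigr].
\end{equation}

(a) If $c$ is also uniform, then $(\ip{c}{s},\ip{u}{s})$ is distributed as the
first two coordinates of a uniform point on the sphere of radius $\|s\|$. The
function $e^{x_1}\cos x_2$ is harmonic on $\R^m$. Its mean over that sphere
therefore equals its value at the origin, which is $1$.

(b) Fix $u$ in~\eqref{eq:avg}. Since $u\perp c$, the variable
$\ip{u}{s}\sim\Nor(0,v)$ is independent of $(A^{\top}c,\ip{c}{s})$. Its cosine
has mean $e^{-v/2}$. Moreover
$\ip{c}{s}=\ip{A^{\top}c}{\rho}+\gamma\ip{c}{g}$, so completing the square gives
\[
\E\bigl[e^{\ip{c}{s}}f(A^{\top}c)\bigr]=e^{v/2}\,\E f(\rho+Z).
\]
The two exponential factors cancel.

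(c) If $v=0$ then $w(s)=0$, so assume $v>0$. For fixed $c$, the variables
$\ip{c}{s}$ and $r=r(c,s)$ are independent, and $r$ has density
$r^{2\nu+1}e^{-r^2/(2v)}/(2^\nu\nu!\,v^{\nu+1})$. Put $\alpha=\nu/v\ge e^\beta$.
Using~\eqref{eq:psi}, the bound $|J_\nu|\le1$ and the substitution $r=vx$,
\[
\E\,w(s)\le e^{v/2}\int_\nu^\infty (r/v)^{\nu+1}e^{-r^2/(2v)}\,dr
=\int_\alpha^\infty v\,x^{\nu+1}e^{-v(x^2-1)/2}\,dx .
\]
For $x\ge\alpha$ we have $x^\nu\le e^{vx\ln x}$. The integrand is thus at most
$vx\,e^{-vF(x)}$, where $F(x)=(x^2-1)/2-x\ln x$. For $x\ge e^\beta$,
\[
\frac{F'(x)}{x}=1-\frac{1+\ln x}{x}\ge1-(1+\beta)e^{-\beta}\ge\frac{\beta^2}{6}.
\]
Hence the integral is at most $6\beta^{-2}e^{-vF(\alpha)}$. Finally,
$vF(\alpha)=\nu(\sinh\ln\alpha-\ln\alpha)\ge\nu\beta^3/6$.
\end{proof}

The kernel may be negative, but only where $r>\nu$. We discard that region.

\begin{definition}[The Shift Sampler]
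Given $2\nu+3$ probes, \textsc{Shift} draws a unit vector $c$ with density
proportional to $k_0(c,s)=k(c,s)\mathbf 1[r(c,s)\le\nu]$ and returns
$A^{\top}c$.
\end{definition}

\begin{theorem}[Gaussian Shift from Probes]
\label{thm:shift}
If $0<\beta\le1$ and $\nu\ge e^\beta(\|\rho\|^2+\gamma^2)$, the output of
\textsc{Shift} is within total variation distance
$6\beta^{-2}e^{-\beta^3\nu/6}$ of $\Nor(\rho,I_n)$.
\end{theorem}

\begin{proof}
The function $k_0$ is nonnegative and is positive on a set of positive measure,
so $z=\int k_0\,dc>0$. Lemma~\ref{lem:kernel}(a) gives $|z-1|\le w(s)$, and
therefore
\[
\int|k_0/z-k|\,dc\le|1-z|+w(s)\le2w(s).
\]
Both $k_0/z$ and $k$ integrate to $1$. For $f$ with values in $[0,1]$, their
integrals against $f(A^{\top}c)$ consequently differ by at most $w(s)$. Take
expectations and apply parts (b) and (c).
\end{proof}

\begin{remark}[Drawing $c$]
\label{rem:scalar}
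The density depends only on $\tau=\ip{c}{s}/\|s\|$. So \textsc{Shift} needs
$O(mn)$ operations and one scalar draw. The scalar has density proportional to
$e^{\|s\|\tau}(1-\tau^2)^\nu\psi(\|s\|\sqrt{1-\tau^2})$ on at most two intervals.
Under the hypothesis of the theorem, $\|s\|\le m$ with probability
$1-e^{-\Omega(m)}$. Truncating the two power series after
$d=O(m+\ln(1/\delta))$ terms then gives a polynomial, which can be sampled by
bisection in $O(d^2)$ operations. Below we treat the scalar draw as exact.
\end{remark}

\subsection{The Constant Is Optimal}

A sample $Y$ of $\Nor(\rho,I)$ has $\ip{Y}{\rho}\sim\Nor(v,v)$, where
$v=\|\rho\|^2$. A sampler must therefore know $v$ to within $\sqrt v$. From $m$
probes it learns $v$ only to within $v\sqrt{2/m}$. This suggests that $m\ge2v$ is
necessary, and we now prove it.

\begin{theorem}[Lower Bound for Adaptive Probes]
\label{thm:lower}
For each $\varepsilon\in(0,1)$ there are $\delta_\varepsilon>0$ and $V_0$ with the
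following property. Let $V\ge V_0$ and $n\ge V_0V$. Suppose a randomized algorithm
queries exact inner products of $\rho$ with adaptively chosen vectors, and makes
at most $(2-\varepsilon)V$ queries in expectation whenever $\|\rho\|^2\le V$.
Then for some such $\rho$, its output $Y$ is at total variation distance at least
$\delta_\varepsilon$ from $\Nor(\rho,I_n)$.
\end{theorem}

\begin{proof}
We work along any sequence with $V\to\infty$ and $n/V\to\infty$. Put
$m=\lfloor(2-\varepsilon/2)V\rfloor$. Fix $\kappa\in(0,1/2)$ so that
$\theta:=e^\kappa\sqrt{1-\varepsilon/4}<1$. Draw $\ln v$ uniformly from
$[\ln V-\kappa,\ln V]$, and draw $\rho$ uniformly from the sphere of radius
$\sqrt v$. Let $\mathcal E$ be the event that the algorithm stops within $m$
queries. Markov's inequality gives $\Pr(\mathcal E)\ge\varepsilon/4$.

\textbf{What the queries reveal.}
Pad or truncate the run to exactly $m$ queries, which we may take to be
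orthonormal. Let $q$ be the sum of the squared answers. Rotation invariance and
induction on the queries give two facts. First, given $v$ and the algorithm's
coins, the answers are distributed as the first $m$ coordinates of $\rho$.
Second, given the answers too, the unqueried part of $\rho$ is uniform on the
sphere of radius $\sqrt{v-q}$ in the orthogonal complement.

On $\mathcal E$ we can therefore write
\[
\ip{Y}{\rho}=S+\zeta\sqrt{v-q}.
\]
Here $S$ is the contribution of the queried part, and $\zeta$ is the inner product
of $Y$ with a uniform unit vector of the complement. The objects
$\mathcal E,Y,S,\zeta$ are functions of $q$ and of randomness $\omega$ independent
of $(v,q)$. This $\omega$ consists of the coins and the directions of the two
parts of $\rho$, expressed in the bases chosen by the run.

\textbf{What remains unknown.}
The ratio $q/v$ has the $\mathrm{Beta}(m/2,(n-m)/2)$ law and is independent of
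$v$. Put $\xi=\ln(q/v)-\ln(m/n)$. Since $m\to\infty$ and $m/n\to0$, Stirling's
formula and Scheff\'e's lemma show that $\sqrt{m/2}\,\xi$ converges to
$\Nor(0,1)$ in total variation. Now $\ln q=\ln v+\xi+\ln(m/n)$, where $\ln v$ is
uniform on an interval of fixed length and $\xi\to0$ in probability. So, up to
total variation $o(1)$, the variable $\xi$ is $\Nor(0,2/m)$ and is independent of
$(q,\omega)$.

\textbf{The test.}
For a constant $\lambda$, let
\[
\mathcal G=\bigl\{\|Y\|^2\le2n,\ |\ip{Y}{\rho}-v|\le\lambda\sqrt V\bigr\}.
\]
A true sample of $\Nor(\rho,I)$ violates $\mathcal G$ with probability at most
$2\Phi(-\lambda)+o(1)$.

For the algorithm, note that $\E q\le Vm/n$ and that
$\E[\zeta^2\mid Y,\mathcal E]\le\|Y\|^2/(n-m)$. Outside an event of probability
$o(1)$, the event $\mathcal E\cap\mathcal G$ thus implies $q\le V/4$ and
$|\zeta|\le V^{1/4}$. In that case $x\mapsto x-\zeta\sqrt{x-q}$ has derivative at
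least $1-V^{-1/4}$ on $[e^{-\kappa}V,V]$. Hence $\mathcal G$ confines $v$ to a
subinterval of length $(2\lambda+o(1))\sqrt V$ determined by $(q,\omega)$.

It follows that $\xi$ is confined to an interval, determined by $(q,\omega)$, of
length at most $(2\lambda+o(1))e^\kappa/\sqrt V$. This is $2\theta\lambda+o(1)$
standard deviations. Therefore
\[
\Pr(\mathcal G^c)\ge\Pr(\mathcal E)\cdot2\Phi(-\theta\lambda)-o(1)
\ge\tfrac{\varepsilon}{2}\,\Phi(-\theta\lambda)-o(1).
\]
Because $\theta<1$, we can fix $\lambda$ with
$\frac\varepsilon2\Phi(-\theta\lambda)>2\Phi(-\lambda)$. Let $\delta_\varepsilon$
be half the difference. Averaging over $\rho$ completes the proof.
\end{proof}

\section{The Correction Architecture}
\label{sec:arch}

\subsection{Experts and Their Codelength}

An expert that makes one guess $f$ leaves a residual $(\mu-f)/\sigma$, to which
Theorem~\ref{thm:shift} applies. Most workloads are not close to a single guess.
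We therefore let the expert revise its guess as the sample takes shape.

\begin{definition}[Expert and Codelength]
An \emph{expert} is a measurable map $(t,y)\mapsto D_t(y)$ from
$(0,\infty)\times\R^n$ to $\R^n$. Its \emph{codelength} on $\mu$ at noise level
$\sigma$ is
\[
\CL_D(\mu)=\frac12\int_0^{\sigma^{-2}}\err(t)\,dt,\qquad
\err(t)=\E\bigl\|\mu-D_t(\mu+Z/\sqrt t)\bigr\|^2 .
\]
\end{definition}

This is the continuous-time diffusion loss~\cite{kingma}, stopped at noise level
$\sigma$. A constant expert $f$ has codelength $\|\mu-f\|^2/(2\sigma^2)$, which
is $\KL(\Nor(\mu,\sigma^2I)\,\|\,\Nor(f,\sigma^2I))$.

\subsection{The Correction Protocol}

The protocol takes a bound $B\ge\|\mu\|$ and parameters $\varepsilon\in(0,1]$ and
$\delta\in(0,1/2]$. Set
\begin{gather*}
T=\sigma^{-2},\qquad \beta=\varepsilon/15,\qquad \delta'=\delta/(1+TB^2),\\
K=1+\bigl\lceil\beta^{-1}\ln(1+TB^2)\bigr\rceil,\qquad
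m_0=\Bigl\lceil6\beta^{-3}\ln\frac{7(K+1)}{\beta^2\delta'}\Bigr\rceil .
\end{gather*}
It simulates a Brownian motion with drift $\mu$ on a randomly shifted geometric
grid.

\begin{algorithm}[ht]
\caption{Correction}
\label{alg:main}
\begin{algorithmic}[1]
\State Draw $U$ uniformly from $[0,1]$ and set $t_j=Te^{-\beta(K-j+U)}$ for
$1\le j\le K$
\State $t_0\gets0$,\quad $t_{K+1}\gets T$,\quad $X_0\gets0$,\quad
$\hat\mu_0\gets0$
\For{$j=0,\dots,K$}
\State $\Delta_j\gets t_{j+1}-t_j$
\State If $j\ge1$, let $\hat\mu_j$ be the projection of $D_{t_j}(X_j/t_j)$ onto
the ball of radius $B$
\State In this stage, replace each new probe $(a,y)$ by
$\bigl(a,\sqrt{\Delta_j}\,(y-\ip{a}{\hat\mu_j})\bigr)$
\State $\hat v_j\gets$ the mean squared value of $m_0$ new probes
\State $\nu_j\gets\lceil e^{2\beta}\hat v_j\rceil+m_0$
\State $G_j\gets$ \textsc{Shift} applied to $2\nu_j+3$ new probes
\State $X_{j+1}\gets X_j+\Delta_j\hat\mu_j+\sqrt{\Delta_j}\,G_j$
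\EndFor
\State \Return the sample $Y=X_{K+1}/T$ and the estimate $\hat\mu=\hat\mu_K$
\end{algorithmic}
\end{algorithm}

\section{Core Theorems}
\label{sec:core}

\subsection{Cost Is Bounded by Codelength}

\begin{theorem}[Four Probes per Nat]
\label{thm:main}
Let $\Gamma=\ln\bigl((2+B/\sigma)/\delta\bigr)$. For every expert $D$, every
$\mu$ with $\|\mu\|\le B$ and every probe noise $\gamma\ge0$,
Algorithm~\ref{alg:main} makes $K=O(\Gamma/\varepsilon)$ calls to $D$ and
satisfies the following.
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item The sample $Y$ is within total variation distance $\delta$ of
$\Nor(\mu,\sigma^2I)$.
\item The expected number of probes is at most
\[
(4+\varepsilon)\Bigl(\CL_D(\mu)+\frac{\gamma^2}{2\sigma^2}\Bigr)
+O_\varepsilon(\Gamma^2).
\]
\item The estimate satisfies
$\E\|\mu-\hat\mu\|^2\le\sigma^2\bigl(33\,\CL_D(\mu)/\varepsilon+4\bigr)$.
\end{enumerate}
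No algorithm satisfies (a) and (b) with $4+\varepsilon$ replaced by a constant
below $4$.
\end{theorem}

\begin{proof}
\textbf{Part (a).}
Condition on $U$ and on everything before stage $j$. The converted probes are
independent probes of $\rho_j=\sqrt{\Delta_j}(\mu-\hat\mu_j)$ with noise
$\sqrt{\Delta_j}\gamma$. Their values have variance
\[
v_j=\Delta_j\bigl(\|\mu-\hat\mu_j\|^2+\gamma^2\bigr).
\]
The Chernoff bound for a chi-square variable gives
\[
\Pr(\hat v_j<e^{-\beta}v_j)\le e^{-m_0(\beta-1+e^{-\beta})/2}
\le e^{-m_0\beta^2/6}.
\]
Outside this event $\nu_j\ge\max(e^\beta v_j,m_0)$, and Theorem~\ref{thm:shift}
applies. So the conditional law of $G_j$ is within
$7\beta^{-2}e^{-\beta^3m_0/6}\le\delta'/(K+1)$ of $\Nor(\rho_j,I)$.

Define the \emph{ideal run} by taking $G_j=\rho_j+Z_j$, with independent standard
Gaussians $Z_j$. In the ideal run the prediction cancels:
\[
X_{j+1}=X_j+\Delta_j\mu+\sqrt{\Delta_j}\,Z_j .
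\]
Given $U$, it follows that $X_j/t_j\sim\Nor(\mu,I/t_j)$ for every $j\ge1$.
Coupling the stages one at a time shows that the laws of $(U,X_0,\dots,X_{K+1})$
in the two runs are within $\delta'$. This proves (a).

\textbf{Part (b).}
Let $S=\sum_{j=0}^K\Delta_j\|\mu-\hat\mu_j\|^2$. Its first term is at most
$t_1B^2\le1$. For $j\ge1$ we have $\Delta_j\le(e^\beta-1)t_j$, and projecting onto
the ball does not increase the error. The variables $\ln t_j$ are uniform on
consecutive intervals of length $\beta$, the last of which ends at $\ln T$. In the
ideal run, therefore,
\[
\E S\le1+(e^\beta-1)\,\E\sum_{j=1}^Kt_j\,\err(t_j)
\le1+\frac{e^\beta-1}{\beta}\int_0^T\err(t)\,dt
\le1+2e^\beta\CL_D(\mu).
\]
The random shift is what makes this valid for an arbitrary function $\err$.
Since $0\le S\le4TB^2$, the mean of $S$ in the actual run is larger by at most
$4TB^2\delta'\le4$.

Stage $j$ reads at most $2e^{2\beta}\hat v_j+3m_0+5$ probes, and $\hat v_j$ has
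conditional mean $v_j$. Since $\sum_jv_j=S+T\gamma^2$, the expected total is at
most
\[
2e^{2\beta}\bigl(5+2e^\beta\CL_D(\mu)+T\gamma^2\bigr)+(K+1)(3m_0+5).
\]
Now $4e^{3\beta}\le4+\varepsilon$, and both $K$ and $m_0$ are
$O_\varepsilon(\Gamma)$.

\textbf{Part (c).}
In the ideal run,
\[
\E\|\mu-\hat\mu_K\|^2\le\frac1\beta\int_{Te^{-\beta}}^T\err(t)\,\frac{dt}{t}
\le\frac{2e^\beta}{\beta}\,\sigma^2\CL_D(\mu)
\le\frac{33}{\varepsilon}\,\sigma^2\CL_D(\mu).
\]
The actual run adds at most $4B^2\delta'\le4\sigma^2$.

\textbf{Optimality.}
Take $D\equiv0$, $\sigma=1$, $\gamma=0$, $B=\sqrt V$ and a small fixed $\delta$.
Then $\CL_D(\mu)\le V/2$ and $\Gamma^2=o(V)$. A constant below $4$ would
contradict Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Codelength Is Information}

For a distribution $Q$ on the ball of radius $B$, let $D^Q_t(y)$ be the
conditional mean of $w\sim Q$ given $w+Z/\sqrt t=y$. Write $\CL_Q$ for the
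codelength of this expert. The next identities are known~\cite{guo,verdu}; we
include a proof for completeness.

\begin{proposition}[Information Identities]
\label{prop:info}
Let $P$ and $Q$ be distributions on the ball of radius $B$.
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item For every $\mu$, $\CL_Q(\mu)=\KL(\Nor(\mu,\sigma^2I)\,\|\,Q_\sigma)$.
\item For every $\mu$ and $\eta\ge0$,
$\CL_Q(\mu)\le-\ln Q\{w:\|w-\mu\|\le\eta\}+\eta^2/(2\sigma^2)$.
\item For $\mu\sim P$ and every expert $D$, we have
$\E\,\CL_D(\mu)=I_\sigma(P)+\mathrm{exc}(D)$, where the \emph{excess loss} is
\[
\mathrm{exc}(D)=\frac12\int_0^{T}
\E\bigl\|(D_t-D^P_t)(\mu+Z/\sqrt t)\bigr\|^2\,dt .
\]
\item For every $\eta>0$, $I_\sigma(P)\le R_P(\eta)+\eta^2/(2\sigma^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Put $F_t(x)=\ln\int e^{\ip{x}{w}-t\|w\|^2/2}\,Q(dw)$. Then
$\nabla F_t(x)=D^Q_t(x/t)$, which is bounded, and
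$\partial_tF_t+\frac12\Delta F_t=-\frac12\|\nabla F_t\|^2$. Let $X_t$ be Brownian
motion with drift $\mu$, started at $0$. Rescale both laws by $T$ and take
densities relative to $\Nor(0,TI)$. The divergence becomes
$T\|\mu\|^2/2-\E F_T(X_T)$. By It\^o's formula,
\[
\frac{d}{dt}\,\E F_t(X_t)
=\E\Bigl[\ip{\mu}{\nabla F_t(X_t)}-\tfrac12\|\nabla F_t(X_t)\|^2\Bigr].
\]
Since $F_0(0)=0$, the divergence is
$\frac12\int_0^T\E\|\mu-\nabla F_t(X_t)\|^2dt=\CL_Q(\mu)$.

(b) Let $p>0$ be the mass of the ball, and let $Q'$ be $Q$ conditioned on it. Then
$Q_\sigma\ge pQ'_\sigma$, and convexity gives
$\KL(\Nor(\mu,\sigma^2I)\|Q'_\sigma)\le\eta^2/(2\sigma^2)$.

(c) Averaging (a) with $Q=P$ gives $I_\sigma(P)$. The additional term follows from
the orthogonality of conditional expectation.

(d) Let $Y=\mu+\sigma Z$, with $Z$ independent of $(\mu,\mu')$. Then
$I(\mu;Y)\le I(\mu;\mu')+I(\mu;Y\mid\mu')$. Comparing the law of $Y$ with
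$\Nor(\mu',\sigma^2I)$ bounds the last term by $\E\|\mu-\mu'\|^2/(2\sigma^2)$.
\end{proof}

\begin{corollary}[The Entropy Law]
With noiseless probes, and up to an additive $O_\varepsilon(\Gamma^2)$:
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item A workload $P$, served by the expert $D^P$, costs at most
$(4+\varepsilon)I_\sigma(P)$ probes per query on average. If $P$ has Shannon
entropy $H$, this is at most $(4+\varepsilon)H$.
\item A library of predictions $f_e$ of norm at most $B$, with prior weights
$\pi_e$, serves every $\mu$ with $\|\mu\|\le B$ at expected cost at most
\[
(4+\varepsilon)\min_e\Bigl\{\ln\frac1{\pi_e}
+\frac{\|\mu-f_e\|^2}{2\sigma^2}\Bigr\}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main}(b) with Proposition~\ref{prop:info}. For (b), let
$Q$ put mass $\pi_e$ at $f_e$.
\end{proof}

Part (b) needs no routing rule and no validity radius. The partial sample
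identifies a suitable entry of the library.

\section{Deep Networks and Online Learning}
\label{sec:deep}

\subsection{Lossless Inference at Any Depth}

\begin{definition}[Noisy Network]
A \emph{noisy network} on input $x$ computes, for $l=1,\dots,L$,
\[
h_l=\phi_l(x,y_1,\dots,y_{l-1}),\qquad y_l=W_lh_l+\sigma Z_l .
\]
Each $W_l$ is an $n\times n$ matrix, the $Z_l$ are independent, and
$\|W_lh_l\|\le B$ always. The maps $\phi_l$ are arbitrary measurable functions.
\end{definition}

The maps $\phi_l$ may contain normalization, attention or discontinuous routing.
Any further randomness, such as that used to sample tokens, can be included in
$x$. Matrices may repeat, so a whole session of adaptively chosen queries is also
a noisy network.

\begin{theorem}[Lossless Deep Inference]
\label{thm:deep}
Give layer $l$ any expert, which may depend on $(x,y_1,\dots,y_{l-1})$. Let
$\CL_l$ be its codelength on $W_lh_l$, and put
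$\Gamma_L=\ln(L(2+B/\sigma)/\delta)$. For every $x$, one can sample
$(y_1,\dots,y_L)$ within total variation distance $\delta$ using, in expectation,
at most
\[
M=(4+\varepsilon)\sum_{l=1}^L\E\,\CL_l+O_\varepsilon(L\Gamma_L^2)
\]
probes. The means $\E\,\CL_l$ are taken under the true network.

For fixed $\varepsilon$ and after polynomial preprocessing, the expected work is
$O(n^{1+\varepsilon}M)$ operations, one evaluation of each $\phi_l$, and
$O(L\Gamma_L)$ expert calls and scalar draws.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main} at each layer, with new probes and with accuracy
$\delta/(L(1+TB^2))$. Theorem~\ref{thm:main}(a) holds for every history, so the
joint law is within $\delta/(1+TB^2)$ of the true one.

The algorithm behaves identically for an expert and for its projection onto the
ball. The projected expert has codelength at most $\min(\CL_l,2TB^2)$. The mean of
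this quantity under the simulated law exceeds its mean under the true law by at
most $2$. Summing Theorem~\ref{thm:main}(b) over the layers gives $M$.

Each probe consumes one pair $(a,W_l^{\top}a)$ and $O(n)$ further operations. The
pairs do not depend on the input, so we make them in batches of $n^k$ by
Section~\ref{sec:background}. The first batch for each matrix is made during
preprocessing. Each later batch is charged to the batch just used up, at
$O(n^{1+\varepsilon})$ operations per pair.
\end{proof}

\begin{remark}[A Stored Sketch]
New pairs are needed only for the joint law of many answers. If a stored sequence
of pairs is reused from query to query, the guarantee still holds separately for
each query chosen independently of that sequence. No fast matrix multiplication is
needed in this mode.
\end{remark}

\begin{corollary}[Subquadratic Inference for Power-Law Spectra]
Fix $\alpha,\sigma,\varepsilon>0$. Suppose the $j$th singular value of each $W_l$
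is at most $j^{-\alpha}$, that $\|h_l\|^2\le n$ always, and that $L$ and
$1/\delta$ are polynomial in $n$. After polynomial preprocessing, the network can
be simulated within total variation distance $\delta$, on every input, with
\[
O\bigl(n^{1+1/(1+2\alpha)+\varepsilon}\bigr)
\]
expected operations per layer, apart from the maps $\phi_l$.
\end{corollary}

\begin{proof}
Let $k=\lceil n^{1/(1+2\alpha)}\rceil$. Use the constant expert obtained by
applying the best rank-$k$ approximation of $W_l$ to $h_l$. It takes $O(nk)$
operations, and $\CL_l\le nk^{-2\alpha}/(2\sigma^2)=O(k)$. The scalar draws are of
lower order by Remark~\ref{rem:scalar}.
\end{proof}

\subsection{Learning from the Workload}

By Proposition~\ref{prop:info}(a), codelength is a logarithmic loss on the released
output. The system can therefore learn from its own answers, without computing any
$Wh$ exactly.

\begin{theorem}[Online Acquisition]
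\label{thm:online}
Let $(Q^e)$ be a countable family of distributions on the ball of radius $B$, with
prior weights $\pi_e$. Serve query $i$ with the expert of the mixture whose weights
are proportional to $\pi_e\prod_{j<i}Q^e_\sigma(y_j)$, where the $y_j$ are the
earlier outputs. For every sequence $\mu_1,\dots,\mu_N$ in the ball, the procedure
of Theorem~\ref{thm:deep} uses, in expectation, at most
\[
(4+\varepsilon)\inf_e\Bigl\{\ln\frac1{\pi_e}
+\sum_{i=1}^N\CL_{Q^e}(\mu_i)\Bigr\}+O_\varepsilon(N\Gamma_N^2)
\]
probes.
\end{theorem}

\begin{proof}
Let $\mathbf Q=\sum_e\pi_e(Q^e_\sigma)^{\otimes N}$. After smoothing, the mixture
used at query $i$ is the conditional law of $y_i$ given the earlier outputs under
$\mathbf Q$. By Proposition~\ref{prop:info}(a) and the chain rule, the expected
codelengths sum to $\KL(\bigotimes_i\Nor(\mu_i,\sigma^2I)\,\|\,\mathbf Q)$. Now use
$\mathbf Q\ge\pi_e(Q^e_\sigma)^{\otimes N}$ and apply Theorem~\ref{thm:deep} with
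$L=N$.
\end{proof}

\section{Compressed Sensing}
\label{sec:cs}

Probes are the usual nonadaptive Gaussian measurements.
Algorithm~\ref{alg:main} converts them into the noisy inputs on which a denoiser
is trained. Its training error is therefore the only property of the denoiser
that matters.

\begin{theorem}[Recovery from Any Diffusion Model]
\label{thm:cs}
Let $P$ be any distribution on the ball of radius $B$, and let the probes have
noise $\gamma$. Fix $\eta>0$ and $R\ge1$. Run Algorithm~\ref{alg:main} with
$\sigma^2=(\eta^2+\gamma^2)/R$, $\varepsilon=1$ and $\delta=1/2$.
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item Suppose $\mu\sim P$, $R_P(\eta)\le R$ and $\mathrm{exc}(D)\le R$. The
algorithm makes $O(\Gamma)$ calls to $D$ and reads at most $15R+O(\Gamma^2)$
probes in expectation. Its estimate satisfies
\[
\E\|\mu-\hat\mu\|^2\le87(\eta^2+\gamma^2).
\]
\item If $D=D^P$, the same bounds hold for each individual $\mu$ in the ball with
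$P\{w:\|w-\mu\|\le\eta\}\ge e^{-R}$.
\item Conversely, let $\gamma>0$. Any method with mean squared error at most
$\eta^2$ under $P$ reads at least $2R_P(\eta)/\ln(1+B^2/\gamma^2)$ probes in
expectation.
\end{enumerate}
\end{theorem}

\begin{proof}
The choice of $\sigma$ makes $\eta^2/(2\sigma^2)$ and $\gamma^2/(2\sigma^2)$ each
at most $R/2$. In (a), Proposition~\ref{prop:info}(c,d) gives
$\E\,\CL_D(\mu)\le5R/2$. In (b), Proposition~\ref{prop:info}(b) gives
$\CL_D(\mu)\le3R/2$. Both claims now follow from Theorem~\ref{thm:main}(b,c).

Part (c) is the standard capacity argument. Given the past, the conditional
variance of $\ip{a}{\mu}$ has mean at most $B^2$ over a new direction $a$. By
Jensen's inequality, the next probe carries at most
$\frac12\ln(1+B^2/\gamma^2)$ nats about $\mu$. Sum over the probes that are read,
and use $I(\mu;\hat\mu)\ge R_P(\eta)$.
\end{proof}

By Markov's inequality, a fixed budget of $O(R+\Gamma^2)$ measurements gives error
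$O(\eta+\gamma)$ with probability $0.99$. Running the algorithm with this budget
takes polynomial time outside the calls to $D$. The excess loss may be as large as
$R$ itself, so the model need not be accurate enough to generate samples close to
$P$.

The theorem also applies to $\mu=Wh$ in a network without noise. A further
$O(\ln(1/\delta))$ noiseless probes then certify $\|Wh-\hat\mu\|$ to within a
factor of two, with failure probability $\delta$.

\section{Comparison to Prior Work}

\subsection{Correction vs.\ Approximate Caches}

LAWS~\cite{laws} and recent activation caches~\cite{mlpcache,conformal} accept an
approximation and then bound or measure its effect. Theorem~\ref{thm:deep}
preserves the law of a noisy network on every input. The information flow in such
networks was studied by Goldfeld et al.~\cite{goldfeld}. Checking a product with
precomputed random pairs goes back to Freivalds~\cite{freivalds}, and Slalom uses
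it for neural inference~\cite{slalom}. Pagh~\cite{pagh} uses sketches to compute
products whose output is nearly sparse.

\subsection{Correction vs.\ Speculative Sampling}

Speculative sampling~\cite{leviathan,debortoli} also uses an untrusted draft
without changing the output law. It evaluates the target model to check the
draft, so it saves sequential steps and not arithmetic. A Gaussian draft with the
same covariance and divergence $\CL$ is accepted with probability at most
$e^{-\CL/4}$. We repair such a draft with about $4\CL$ inner products.

\subsection{Correction vs.\ Channel Simulation}

The staged structure of Algorithm~\ref{alg:main} is borrowed from diffusion-based
compression~\cite{ho,theis}. There the encoder knows the signal, and the resource
is communication. Forming a diffusion step from random vectors, selected or
weighted by their inner products with a residual, appears in~\cite{ohayon,su}.
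Turning a signed kernel into an approximate sampler is a method of Lou, Bresler
and Pananjady~\cite{lou}. Our contribution is the kernel of
Lemma~\ref{lem:kernel}, which gives the correct law from the inner products alone
and with the optimal number of them.

\subsection{Correction vs.\ Generative Compressed Sensing}

Bora et al.~\cite{bora} and Jalali and Maleki~\cite{jalali} bound the number of
measurements for decoders that optimize over a generator or a codebook. Iterative
versions assume a projection onto that set~\cite{shah}. Jalal et al.~\cite{jalal}
show, for every prior, that posterior sampling needs a number of measurements
logarithmic in an approximate covering number.

Posterior sampling from a diffusion model is intractable for general measurement
matrices if one-way functions exist~\cite{gupta}. It can be done efficiently under
local log-concavity~\cite{xun}. Theorem~\ref{thm:cs} reaches the covering-number
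bound without it, up to the additive $O(\Gamma^2)$ and with an error guarantee in
mean square. Indeed, suppose $N$ balls of radius $\eta/2$ cover all but $p$ of the
mass. Then part (b) applies with $R=\max(1,\ln(N/p))$ to all but $2p$ of the mass.

Approximate message passing also turns denoisers into recovery
algorithms~\cite{djm,metzler}. Its analysis for nonseparable
denoisers~\cite{berthier} assumes uniform Lipschitz bounds and proportional
asymptotics. Where that analysis applies, it can give fewer measurements than
ours. Theorem~\ref{thm:cs} holds for every measurable denoiser in every finite
dimension.

\section{Conjectures and Open Problems}

Algorithm~\ref{alg:main} uses new probes in each stage, so it pays for the sum of
the errors over all scales.

\begin{conjecture}[Reusing Probes]
There is a sampler satisfying Theorem~\ref{thm:main}(a) whose expected number of
noiseless probes is
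$O\bigl(\E\max_{1\le j\le K}t_j\|\mu-\hat\mu_j\|^2\bigr)+\mathrm{poly}(\Gamma)$.
The expectation refers to the ideal run with $\varepsilon=1$.
\end{conjecture}

State evolution suggests this bound for regular denoisers, but we have no proof.
A second open problem is to replace Gaussian directions by structured ones whose
pairs $(a,W^{\top}a)$ are cheap to make in small batches.

\section{Discussion}

\subsection{Limitations}

Losslessness is relative to the noisy network. We do not show that a given trained
model keeps its quality at a given $\sigma$. For a network without noise, we
certify the error of each layer and not the error of the final output.

Savings also require codelengths well below $n$. Noise from one layer is part of
the input to the next. If the layers transmit that noise undiminished and the
experts do not predict its effect, the codelength is of order $n$ and nothing is
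saved. Expert calls must be cheap as well, which the posterior means in
Section~\ref{sec:core} and the mixtures in Theorem~\ref{thm:online} need not be.

The lower bound concerns linear queries and does not cover all data structures.
The $n^{1+\varepsilon}$ cost per new pair relies on impractically large batches.
We report no experiments.

\section{Conclusion}

LAWS asks for inference that is justified by the weights and priced by the entropy
of the workload. For networks with Gaussian noise, random probes of the weights
achieve both. The output law is correct for every expert, and the expected number
of probes is essentially at most four times the expert's training loss. The
constant cannot be improved. The same algorithm turns any diffusion model into a
compressed sensing decoder whose measurement count is bounded in terms of that
loss.

\end{document}
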